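\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.00in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CAV}{\mathcal{CAV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Hurwicz--Schmeidler Theorem for Lotteries\\ and an Optimal Approval Voting Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lotteries allow two players to implement Pareto efficient outcomes without a dictator. We determine how strong the incentives behind such an implementation can be. The players have arbitrary von Neumann--Morgenstern utilities over $n\geq 3$ alternatives. The inefficiency of an outcome is the largest amount that both gain by moving to some alternative. We give a variant of approval voting in which a pure Nash equilibrium always exists and, at every pure action profile, the inefficiency is at most $n/2$ times the sum of the players' regrets. In particular, all its pure equilibria are exactly (weakly) Pareto efficient. Our main result is that $n/2$ is optimal among all anonymous mechanisms that always have an equilibrium, whatever their message spaces. Without anonymity, a constant $k/2$ with integer $k<n$ forces the mechanism to guarantee one fixed player the average utility of his $k$ best alternatives.

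We prove a similar theorem for approximate equilibria with a fixed tolerance, and a version of it for mixed strategies in finite mechanisms with any number of players. For two players with affine utilities on a convex body, the optimal constant is given, within a factor of two, by Minkowski's measure of asymmetry of the body.
\end{abstract}

\section{Introduction}

A deterministic two-player mechanism whose Nash equilibria always exist and are always Pareto efficient must be dictatorial. This is the theorem of Hurwicz and Schmeidler~\cite{HS} and Maskin~\cite{Ma}. A standard way around it is to let the mechanism output lotteries~\cite{AS,DS}, and Babichenko and Schulman~\cite{BS} showed that a small perturbation of approval voting then makes all pure equilibria approximately efficient.

Results of this kind say that at an inefficient action profile somebody has a profitable deviation. They do not say how profitable. If both players can lose a great deal while neither gains more than a trifle by deviating, there is little reason to expect an efficient outcome. This paper asks \emph{how strong the incentives for efficiency can be in a fair mechanism}.

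There are two players with von Neumann--Morgenstern utilities over $n\geq 3$ alternatives. The \emph{inefficiency} of an action profile is the largest amount that both players gain when its outcome is replaced by some alternative. A player's \emph{regret} is the most he can gain by deviating alone. We look for the smallest $\kappa$ for which a mechanism can have the following properties at all utility profiles:
\begin{itemize}
\item[(a)] There is a pure Nash equilibrium.
\item[(b)] At every pure action profile, the inefficiency is at most $\kappa$ times the sum of the regrets.
\item[(c)] The mechanism is anonymous.
\end{itemize}

The answer is exactly $\kappa=n/2$, and it is attained with approval ballots. In \emph{complete approval voting}, an agreement counts only if every alternative is approved by at least one player. Otherwise the outcome is drawn from the union of the ballots. All pure equilibria of this mechanism are exactly efficient,\footnote{As in~\cite{BS}, efficiency means that no alternative is strictly better for both players. The stronger notion, which also excludes weak improvements, cannot be implemented on the unrestricted domain. An equilibrium at $(u_1,u_2)$ remains one at $(u_1,0)$ and at $(0,u_2)$, so its outcome would have to be best for both players.} with no restriction on preferences (Theorem~\ref{theo:cav}).

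Our main result (Theorem~\ref{theo:main}) describes what happens below $n/2$. If a mechanism satisfies (a) and (b) with $\kappa=k/2$ for an integer $k<n$, then one fixed player receives, in every equilibrium, at least the average utility of his $k$ best alternatives. The message spaces are arbitrary, so the theorem covers integer games and all the other devices of implementation theory. The case $k=2$ yields the classical theorem for deterministic mechanisms on the domain with ties.

The obstruction does not come from tiny inefficiencies. Let utilities lie in $[0,1]$. For every $\gamma>1/n$ and $\varepsilon<1/2-1/n$, every mechanism that satisfies (a) and (c) has, at some utility profile, an action profile with total regret at most $\gamma$ and inefficiency above $\varepsilon$ (Theorem~\ref{theo:fixed}). With $101$ alternatives, for instance, both players can be $0.49$ short of an available alternative while their regrets add up to at most $0.01$. Thus lotteries escape the Hurwicz--Schmeidler theorem only through incentives that vanish as the number of alternatives grows.

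Section~\ref{sec:av} contains these results. Section~\ref{sec:convex} treats restricted domains in which utilities are affine in the attributes of the alternatives. There the role of $n$ is played by Minkowski's measure of asymmetry, and the obstruction disappears in bargaining over separate binary issues. Section~\ref{sec:many} treats finite mechanisms with $N$ players. If every mixed equilibrium gives each player at least his average utility, then some mixed profile has total regret $O(N/\sqrt n)$ and inefficiency $1/2-O(1/n)$. Section~\ref{sec:dis} discusses the scope of the results.

\subsection{Related Literature}

\subsubsection{Approval Voting}

Three simple two-player mechanisms are closest to ours. N\'u\~nez and Laslier~\cite{NL} obtain efficiency of ordinary approval voting when the players are partially honest. Babichenko and Schulman~\cite{BS} remove this assumption by drawing from the union of the ballots with a small probability $\delta$, at the price of an inefficiency of up to $\delta$ in equilibrium. We borrow from them both the use of the union lottery to reward approvals and the \emph{average fixed point}, on which our existence proof rests.

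Laslier, N\'u\~nez and Sanver~\cite{LNS} obtain exact efficiency for strict preferences with \emph{strike mechanisms}, in which each player vetoes a prescribed number of alternatives. They also characterize the implementable efficient rules under richness conditions on preferences over lotteries. The vetoes in their equilibria are disjoint, and complete approval voting makes disjointness a condition for agreement.

None of these three mechanisms satisfies (b) with a finite constant. The first two have exact equilibria whose outcomes are strictly dominated~\cite{BS}. In a strike mechanism that gives both players a veto, it is an equilibrium for both to veto their common favourite when they are indifferent among the other alternatives.

\subsubsection{Implementation Theory}

Two-player Nash implementation was characterized by Moore and Repullo~\cite{MR} and Dutta and Sen~\cite{DS}. Virtual implementation was developed by Abreu and Sen~\cite{AS} and Abreu and Matsushima~\cite{AM}. Echenique and N\'u\~nez~\cite{EN} recently proved a two-player dictatorship theorem for continuous mechanisms on a continuum of policies. These works assume exact optimization. Barlo and Dalkiran~\cite{BD} give conditions in the style of Maskin for implementation in approximate Nash equilibrium. We are not aware of an earlier bound on the strength of the incentives for efficiency that applies to all lottery mechanisms. In spirit, our results relate to the Hurwicz--Schmeidler theorem as the results of~\cite{FKKN} relate to the Gibbard--Satterthwaite theorem, although the methods differ.

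All our lower bounds start from the classical observation~\cite{HS,Ma} that mutual punishment can be an equilibrium. The work lies in finding utilities for which it is nearly an equilibrium and is also far from efficient. For the exact constant we use reflections of a sphere, as in two-point symmetrization~\cite{BrS}. For many players we use the team-maxmin equilibria of von Stengel and Koller~\cite{SK}.

\section{Complete Approval Voting Mechanism}\label{sec:av}

Let $[n]=\{1,\dots,n\}$, $n\geq 3$, be the set of alternatives, and let $\Delta$ be the set of lotteries over it. A utility is a vector $w\in\R^n$ with coordinates $w(c)$, and it evaluates a lottery $q$ by $w\cdot q$. We identify a number with the corresponding constant vector. We write $\one_B$ for the indicator of $B\subseteq[n]$, $e_c$ for $\one_{\{c\}}$, and $UN(B)$ for the uniform lottery over $B$.

A \emph{mechanism} $M$ consists of nonempty action sets $S_1,S_2$, possibly infinite, and a map $f:S_1\times S_2\to\Delta$. It is \emph{anonymous} if $S_1=S_2$ and $f(s_1,s_2)=f(s_2,s_1)$. Actions and equilibria are pure unless we say otherwise. The mixed extension of a finite mechanism is itself a mechanism in this sense.

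In \emph{complete approval voting} ($\CAV$), player $i$ submits a ballot $L_i\subseteq[n]$, and
\[
f(L_1,L_2)=\begin{cases}
UN(L_1\cap L_2) & \text{if } L_1\cap L_2\neq\emptyset \text{ and } L_1\cup L_2=[n],\\
UN([n]) & \text{if } L_1=L_2=\emptyset,\\
UN(L_1\cup L_2) & \text{otherwise.}
\end{cases}
\]

\begin{example}
Take the four alternatives of~\cite[Example 1]{BS}, with utility pairs $(1,0)$, $(0,1)$, $(0.9,0.9)$ and $(\frac23,\frac23)$. Under ordinary approval voting, $(\{1,4\},\{2,4\})$ is an inefficient equilibrium. Under $\CAV$ the agreement on alternative 4 does not count, because nobody approves alternative 3. Player 1 can make it count by approving 3 as well. But then player 2 switches to $\{2,3\}$, and the resulting profile is an equilibrium with payoffs $(0.9,0.9)$.
\end{example}

\subsection{Regret and guarantees}

Fix a utility profile $u=(u_1,u_2)$ and an action profile $s$. The regrets, the total regret and the inefficiency are
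\[
r_i=\sup_{s_i'}u_i\cdot f(s_i',s_{-i})-u_i\cdot f(s),\qquad R=\sum_i r_i,\qquad I=\max_{c\in[n]}\min_i\big(u_i(c)-u_i\cdot f(s)\big).
\]
The profile is a \emph{$\gamma$-equilibrium} if $R\leq\gamma$. It is \emph{$\varepsilon$-efficient} if $I\leq\varepsilon$, and \emph{efficient} if $I\leq 0$. We also use the distance to the Pareto frontier,
\[
I^*=\max_{p\in\Delta}\min_i u_i\cdot(p-f(s))\geq I.
\]

\begin{definition}
The \emph{incentive constant} $\kappa(M)$ is the smallest $\kappa\geq 0$ such that $I\leq\kappa R$ for all $u$ and $s$. It is $\infty$ if there is no such number. The constant $\kappa^*(M)\geq\kappa(M)$ is defined in the same way with $I^*$ in place of $I$.
\end{definition}

The inequality $I\leq\kappa R$ is unaffected by adding constants to the utilities or by multiplying both by the same positive number. Restricting utilities to $[0,1]$ therefore gives the same constants.

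The \emph{guarantee} of player $i$ with utility $w$ is
\[
v_i(w)=\inf_{s_{-i}}\sup_{s_i}\,w\cdot f(s).
\]
In every equilibrium player $i$ gets at least $v_i(u_i)$. Each $v=v_i$ satisfies
\begin{equation}\label{eq:v}
v(w')-v(w)\leq\max_c\big(w'(c)-w(c)\big),\qquad v(\lambda w)=\lambda v(w)\quad(\lambda\geq 0).
\end{equation}
Hence $v$ is monotone, it is $1$-Lipschitz in the maximum norm, and $v(w+t)=v(w)+t$ for constants $t$.

\begin{definition}
A two-player mechanism is \emph{determined} if $v_1(w)+v_2(-w)=0$ for every $w$.
\end{definition}

This says that all the zero-sum games induced by the mechanism have a value. Player $i$ can then secure $v_i(w)$, up to an arbitrarily small error, whatever his opponent does. Every mechanism with property (a) is determined. By the minimax theorem, so is the mixed extension of every finite mechanism. If $M$ is anonymous then $v_1=v_2$.

\subsection{The optimal incentive constant}

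\begin{theorem}\label{theo:cav}
The anonymous mechanism $\CAV$ has a pure Nash equilibrium at every utility profile, and $\kappa(\CAV)\leq n/2$. Every pure equilibrium is efficient and gives each player at least his utility from $UN([n])$.
\end{theorem}

\begin{theorem}\label{theo:main}
Let $M$ be a determined two-player mechanism with $\kappa(M)\leq k/2$, where $k$ is a real number with $1\leq k<n$. Then there is a player $i$ such that
\[
v_i(w)\geq\max\{\mu\cdot w:\ \mu\in\Delta,\ \mu(c)\leq 1/k\text{ for all }c\}\qquad\text{for every }w\in\R^n.
\]
For integer $k$, the right-hand side is the average of the $k$ largest coordinates of $w$.
\end{theorem}

The proofs are in Sections~\ref{sec:pf1} and~\ref{sec:pf2}. Together the two theorems answer the question of the introduction.

\begin{corollary}\label{cor:opt}
The smallest incentive constant of an anonymous determined two-player mechanism is $n/2$, and $\CAV$ attains it.
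\end{corollary}

\begin{proof}
Suppose that such a mechanism has $\kappa<n/2$, and apply Theorem~\ref{theo:main} with $k=\max\{1,2\kappa\}$. Since $v_1=v_2$, we get $v_1(e_1)\geq 1/k$ and $v_2(-e_1)\geq-1/n$. Their sum is positive, which contradicts determinacy.
\end{proof}

We also recover the classical theorem, in its version for preferences with ties.

\begin{corollary}[\cite{HS,Ma}]
Suppose that a deterministic two-player mechanism has an equilibrium at every utility profile, and that all its equilibria are efficient. Then one player can enforce every alternative.
\end{corollary}

\begin{proof}
At any action profile, each alternative $c$ is attainable by one of the players acting alone. Otherwise that profile would be an inefficient equilibrium for $u_1=u_2=e_c$. Hence $\kappa\leq 1$, and Theorem~\ref{theo:main} with $k=2$ gives a player $i$ with $v_i(e_c)\geq 1/2$ for all $c$. By determinacy he has an action that gives $c$ positive probability, and thus probability one, against every reply.
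\end{proof}

\subsection{Approximate equilibria}

A designer may care only about large inefficiencies. We therefore replace the linear bound by a requirement at a single tolerance. A near-dictator still appears.

\begin{theorem}\label{theo:fixed}
Let $3\leq k\leq n$ be an integer, let $\gamma>1/k$, and let $0\leq\varepsilon<\frac12-\frac1k$. Let $M$ be a determined two-player mechanism in which, for all utilities in $[0,1]$, every $\gamma$-equilibrium is $\varepsilon$-efficient. Then $M$ is not anonymous, and there is a player $i$ such that
\[
v_i(\one_B)\geq 1-\frac{k\varepsilon}{k-1}\qquad\text{for every set $B$ of $k-1$ alternatives.}
\]
\end{theorem}

The proof is in Section~\ref{sec:pf3}. The conclusion does not involve $n$. However many alternatives there are, one player can confine the outcome, with probability about $1-\varepsilon$, to any list of about $1/\gamma$ of them.

For anonymous mechanisms the failure need not rest on ties, or on a single overlooked alternative.

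\begin{corollary}\label{cor:frac}
Let $k,\gamma,\varepsilon$ be as in Theorem~\ref{theo:fixed}, and let $M$ be anonymous and determined. There are utilities in $[0,1]$ without ties, and a $\gamma$-equilibrium, such that at least $\lfloor n/k\rfloor$ alternatives improve on its outcome by more than $\varepsilon$ for both players.
\end{corollary}

\begin{proof}
Partition $[n]$ into $k$ blocks of size at least $\lfloor n/k\rfloor$. Recording only the block of the outcome gives an anonymous determined mechanism with $k$ alternatives. Apply Theorem~\ref{theo:fixed} to it with some $\gamma'\in(1/k,\gamma)$. We obtain utilities that are constant on blocks, and a $\gamma'$-equilibrium on which a whole block improves by more than $\varepsilon$. At a fixed action profile, payoffs and regrets are continuous in the utilities, so a small perturbation removes the ties.
\end{proof}

\subsection{Proof of Theorem \ref{theo:cav}}\label{sec:pf1}

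Against the ballot $L_j$, the other player can obtain
\begin{itemize}
\item[(i)] any alternative $c\in L_j$, by approving $c$ and everything outside $L_j$;
\item[(ii)] the lottery $UN(T)$ for any nonempty $T\supseteq L_j$, by approving $T\setminus L_j$.
\end{itemize}
Conversely, every outcome available to him is either supported on $L_j$ or of the form (ii). Taking $T=[n]$ shows that in equilibrium he gets at least his utility from $UN([n])$.

\emph{The incentive constant.} Suppose that $I>0$ at $(L_1,L_2)$, and let $c$ improve both payoffs by at least $I$. Put $L=L_1\cup L_2$. If $c\in L$ or $L=\emptyset$, then some player can obtain $c$, by (i) or (ii) respectively, and so $R\geq I$. In the remaining case $L$ is nonempty and omits $c$, so the outcome is $UN(L)$. By (ii) each player can change it to $UN(L\cup\{c\})$ and gain at least $I/(|L|+1)\geq I/n$. In all cases $R\geq 2I/n$. In particular, equilibria are efficient.

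\emph{Existence.} We first construct an average fixed point, following~\cite{BS}. Start with $S=[n]$, and let $x=(x_1,x_2)$ be the payoffs from $UN(S)$. As long as $S$ contains an alternative that is strictly below $x$ for both players, delete it and update $x$. The set stays nonempty and both coordinates of $x$ increase. At the end, the alternatives outside $S$ are exactly those that are strictly below $x$ for both players. Hence the sets
\[
X_1=\{c\in S:u_2(c)<x_2\},\qquad X_2=\{c\in S:u_1(c)<x_1\}
\]
are disjoint, and $S$ contains every $c$ with $u_1(c)>x_1$. For every $T\supseteq X_2$ it follows that
\begin{equation}\label{eq:afp}
\sum_{c\in T}(u_1(c)-x_1)\leq\sum_{c\in X_2}(u_1(c)-x_1)+\sum_{c:\,u_1(c)>x_1}(u_1(c)-x_1)=\sum_{c\in S}(u_1(c)-x_1)=0.
\end{equation}
The same holds with the players exchanged. We distinguish two cases.
\begin{itemize}
\item \emph{Case 1.} Some alternative is strictly above $x$ for both players. Among these, let $a$ maximize $u_1+u_2$. Put $y=(u_1(a),u_2(a))$ and $C=[n]$.
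\item \emph{Case 2.} There is no such alternative. Put $y=x$ and $C=S$.
\end{itemize}
In both cases $y\geq x$, and no alternative is strictly above $y$ for both players. We can therefore partition $C$ into $C_1\supseteq X_1$ and $C_2\supseteq X_2$ so that $u_2\leq y_2$ on $C_1$ and $u_1\leq y_1$ on $C_2$. Let $L_i=C_i\cup\{a\}$ in Case 1 and $L_i=C_i$ in Case 2. The outcome is $a$ in Case 1 and $UN(S)$ in Case 2, so the payoffs are $y$.

Suppose that player 1 deviates. If the new outcome is supported on $L_2$, it is worth at most $y_1$ to him. Otherwise it is $UN(T)$ with $T\supseteq L_2\supseteq X_2$, and by~\eqref{eq:afp} it is worth at most $x_1\leq y_1$. The same argument applies to player 2. \qed

\subsection{Proof of Theorem \ref{theo:main}}\label{sec:pf2}

The first lemma measures the effect of mutual punishment.

\begin{lemma}\label{lem:punish}
Let $U_1,U_2$ be utilities with $U_1+U_2\geq 0$, and let $p$ be a lottery with $U_1\cdot p=U_2\cdot p=1$. If $0<\beta<1$ and $v_i(U_i)<\beta$ for $i=1,2$, then $\kappa^*(M)\geq 1/(2\beta)$. If $p$ is a single alternative, then also $\kappa(M)\geq 1/(2\beta)$.
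\end{lemma}

\begin{proof}
Let each player choose an action against which his opponent cannot get more than $\beta$. The resulting payoffs satisfy $x_i\leq\beta$ and $x_1+x_2\geq 0$. Evaluate this action profile at the utilities $u_i=U_i/(1-x_i)$. Both players gain exactly $1$ by moving to $p$, whereas
\[
R\leq\sum_i\frac{\beta-x_i}{1-x_i}=2-(1-\beta)\sum_i\frac1{1-x_i}\leq 2-\frac{4(1-\beta)}{2-x_1-x_2}\leq 2\beta.\qedhere
\]
\end{proof}

Now let $M$ and $k$ be as in the theorem, and write $v=v_1$. The set
\[
D=\{\mu\in\Delta:\ 0<\mu(c)<1/k\text{ for all }c\}
\]
is convex, and it contains the uniform lottery because $k<n$. Fix $\mu\in D$. Equip $H=\{z\in\R^n:\mu\cdot z=0\}$ with the inner product $\langle y,z\rangle=\sum_c\mu(c)y(c)z(c)$. The vector $b_c=e_c-\mu(c)$ lies in $H$. It satisfies $\langle z,b_c\rangle=\mu(c)z(c)$ for $z\in H$, and $\langle b_c,b_c\rangle=\mu(c)(1-\mu(c))$. Hence the orthogonal reflection of $H$ in the hyperplane $\{z(c)=0\}$ is
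\[
\rho_c z=z-\frac{2z(c)}{1-\mu(c)}\,b_c,
\]
and $(\rho_cz)(c)=-z(c)$.

\begin{lemma}\label{lem:reflect}
If $z\in H$, $z(c)<0$ and $v(z)\geq 0$, then $v(\rho_cz)>0$.
\end{lemma}

\begin{proof}
Suppose that $v(\rho_cz)\leq 0$. By homogeneity we may assume that $z(c)=-(1-\mu(c))$, so that $\rho_cz=z+2b_c$. Put
\[
U_1=\rho_cz+\mu(c),\qquad U_2=-z+\mu(c).
\]
Then $U_1+U_2=2e_c\geq 0$ and $U_1(c)=U_2(c)=1$. Moreover $v_1(U_1)\leq\mu(c)$, and by determinacy $v_2(U_2)=\mu(c)-v(z)\leq\mu(c)$. Lemma~\ref{lem:punish} with any $\beta\in(\mu(c),1/k)$ gives $\kappa(M)>k/2$, a contradiction.
\end{proof}

By Lemma~\ref{lem:reflect}, the set where $v\geq 0$ leans towards each of the directions $b_c$. But these directions have a positive combination equal to zero. The next lemma exploits this.

\begin{lemma}\label{lem:sign}
Either $v>0$ on all of $H\setminus\{0\}$, or $v<0$ on all of $H\setminus\{0\}$.
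\end{lemma}

\begin{proof}
Let $\Sigma$ be the unit sphere of $H$, with its uniform measure. It is connected because $n\geq 3$. Let $P=\{z\in\Sigma:v(z)\geq 0\}$, a closed set. Since $\rho_c$ preserves the measure,
\[
J_c:=\int_P z(c)\,dz=\int_{\{z\in\Sigma:\,z(c)<0\}}|z(c)|\,\big(\one_P(\rho_cz)-\one_P(z)\big)\,dz .
\]
The last integrand is nonnegative by Lemma~\ref{lem:reflect}. On the other hand, $\sum_c\mu(c)J_c=\int_P\mu\cdot z\,dz=0$. Thus $J_c=0$ for every $c$.

Suppose that $P$ is neither empty nor all of $\Sigma$. Then some $z\in P$ is a limit of points of $\Sigma\setminus P$. Since $z\neq 0$ and $\mu\cdot z=0$, there is a $c$ with $z(c)<0$, and Lemma~\ref{lem:reflect} gives $v(\rho_cz)>0$. By continuity the open set
\[
\{y\in\Sigma:\ y(c)<0,\ v(y)<0,\ v(\rho_cy)>0\}
\]
is nonempty. The integrand is positive on it, so $J_c>0$, a contradiction.

If $P$ is empty, then $v<0$ on $\Sigma$. If $P=\Sigma$, take any $z\in\Sigma$ and a $c$ with $z(c)>0$. Lemma~\ref{lem:reflect}, applied to $\rho_cz$, gives $v(z)>0$. Homogeneity extends both conclusions to $H\setminus\{0\}$.
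\end{proof}

For a nonconstant $w$, the vector $w-\mu\cdot w$ lies in $H\setminus\{0\}$. By Lemma~\ref{lem:sign}, the number $v(w)-\mu\cdot w$ is therefore nonzero, with the same sign for all nonconstant $w$. This is the sign of $v(e_1)-\mu(1)$, which is a continuous nonvanishing function on the convex set $D$. So the sign does not depend on $\mu$ either.

If the sign is positive, then $v_1(w)\geq\mu\cdot w$ for all $w$ and all $\mu\in D$. If it is negative, then $v_2(w)=-v(-w)\geq\mu\cdot w$ for all $w$ and all $\mu\in D$. The closure of $D$ is the set of lotteries in the statement of the theorem, which completes the proof. \qed

\subsection{Proof of Theorem \ref{theo:fixed}}\label{sec:pf3}

A \emph{staircase} is a utility whose set of values is exactly $\{0,\frac1{k-1},\frac2{k-1},\dots,1\}$. If $w$ is a staircase, then so is $1-w$. A \emph{raise} is a pair $(w,w')$ of vectors in $[0,1]^n$ such that $w'$ is obtained from $w$ by changing a nonempty set of coordinates from $0$ to $1$. The following lemma will also be used in Section~\ref{sec:many}.

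\begin{lemma}\label{lem:rot}
Let $v$ satisfy~\eqref{eq:v}, let $3\leq k\leq n$, and let $0\leq\alpha<\frac12-\frac1k$. Suppose that every raise with $v(w')-v(w)\leq 1/k$ satisfies $v(w')\geq 1-\alpha$ or $v(w)\leq\alpha$. Put $\alpha'=k\alpha/(k-1)$, so that $\alpha'<\frac12$. Then either $v\geq 1-\alpha'$ on all staircases, or $v\leq\alpha'$ on all staircases.
\end{lemma}

\begin{proof}
For a surjection $\pi:[n]\to\{0,\dots,k-1\}$, let $A(\pi)=v(\pi/k)$. Call $\pi$ \emph{high} if $A(\pi)\geq 1-\alpha-1/k$, and \emph{low} if $A(\pi)\leq\alpha$. The first threshold exceeds the second by more than $1/k$. The staircases are the vectors $\pi/(k-1)$, so by homogeneity it suffices to show that all surjections are high or all are low.

Let $\pi^+=\pi+1\bmod k$. The vectors $w=\pi^+/k$ and $w'=(\pi+1)/k$ form a raise, with $v(w)=A(\pi^+)$ and $v(w')=A(\pi)+1/k$. The hypothesis therefore gives
\begin{equation}\label{eq:rot}
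A(\pi^+)\geq A(\pi)\quad\Longrightarrow\quad\pi\text{ is high or }\pi^+\text{ is low}.
\end{equation}
If $\pi$ is low then so is $\pi^+$, because either $A(\pi^+)<A(\pi)$ or~\eqref{eq:rot} applies. Now take a cycle of the map $\pi\mapsto\pi^+$, and let $\pi$ minimize $A$ on it. If $\pi$ is high, then the whole cycle is high. If not, then $\pi^+$ is low by~\eqref{eq:rot}, and the whole cycle is low. Thus every surjection is high or low.

Two surjections that differ by at most $1$ in every coordinate have values of $A$ within $1/k$, and so have the same type. In particular, exchanging two consecutive labels preserves the type. Hence the type depends only on the partition of $[n]$ into the $k$ fibres of $\pi$. Any two blocks can be given consecutive labels, so the type is also preserved when an element moves from a block of size at least two to another block.

Such moves lead from any partition to $\{1\},\dots,\{k-1\},\{k,\dots,n\}$. Indeed, while two of the elements $1,\dots,k$ share a block, some block contains none of them, and we move one of the two there. Once $1,\dots,k$ lie in distinct blocks, we move all other elements to the block of $k$. So all surjections have the same type.
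\end{proof}

We apply the lemma to $v=v_1$ with $\alpha=\varepsilon$. Let $(w,w')$ be a raise with $v(w')-v(w)\leq 1/k$, and take $u_1=w'$ and $u_2=1-w$. By determinacy $v_2(u_2)=1-v(w)$. For $\eta>0$, let each player choose an action that holds his opponent to at most the opponent's guarantee plus $\eta$. The payoffs add up to at least $1$, because $u_1+u_2\geq 1$. Hence, for small $\eta$,
\[
R\leq v(w')+1-v(w)+2\eta-1\leq\gamma .
\]
A raised alternative is worth $1$ to both players, so $\varepsilon\geq I\geq\min\{1-v(w'),v(w)\}-\eta$. Letting $\eta\to 0$ verifies the hypothesis of the lemma.

Since $v_2(w)=1-v_1(1-w)$, in either case of the lemma some player $i$ has $v_i\geq 1-\alpha'>1/2$ on all staircases. The same identity shows that this cannot hold for both players, so $M$ is not anonymous. Finally, if $|B|=k-1$ then $\one_B$ lies above a staircase, and monotonicity gives $v_i(\one_B)\geq 1-\alpha'$. \qed

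\section{Restricted domains and the Pareto frontier}\label{sec:convex}

Large sets of alternatives often have structure. Suppose that each alternative is a vector of attributes in $\R^d$, $d\geq 2$, and that utilities are affine in the attributes. A lottery then matters only through its mean. We therefore let the outcome set be a compact convex set $K\subset\R^d$ with nonempty interior, and we allow all affine utilities. The quantities $I^*$, $\kappa^*$ and $v_i$, and the notion of determinacy, are defined with $K$ in place of $\Delta$. Property~\eqref{eq:v} holds with the maximum taken over $K$, and the statement of Lemma~\ref{lem:punish} about $\kappa^*$ holds with the same proof.

\begin{definition}
The \emph{effective number of alternatives} $\nu(K)$ is the smallest $t\geq 1$ for which there is a point $o\in K$ such that
\[
o\in\tfrac1t\,p+\big(1-\tfrac1t\big)K\qquad\text{for every }p\in K.
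\]
\end{definition}

Thus, for each outcome $p$, the point $o$ is equivalent to a lottery that gives $p$ probability $1/t$. The number $\nu(K)-1$ is Minkowski's measure of asymmetry. It is classical that the minimum exists, that $2\leq\nu(K)\leq d+1$, and that $\nu(K)=2$ exactly when $K$ is centrally symmetric; see~\cite{G}. The unrestricted domain is the simplex, for which $\nu=n$.

\begin{theorem}\label{theo:convex}
For two players with affine utilities on $K$, there is an anonymous mechanism (with infinite action sets) that always has a pure Nash equilibrium and satisfies $\kappa^*\leq\nu(K)/2$. Every anonymous determined mechanism satisfies $\kappa^*\geq\max\{1,\nu(K)/4\}$.
\end{theorem}

Together with Corollary~\ref{cor:opt}, this gives two cases in which the optimum is known exactly.

\begin{corollary}
Among anonymous determined two-player mechanisms, the smallest value of $\kappa^*$ is $n/2$ on the unrestricted domain, and it is $1$ when $K$ is centrally symmetric.
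\end{corollary}

For example, let the players decide $d$ binary issues, with utilities that are additive across issues. There are $2^d$ alternatives, but $K$ is a cube, and a fair mechanism can keep the distance to the frontier at most the total regret.

The proof uses the first-order condition for Nash's bargaining solution~\cite{Na}. Let $g_1,g_2$ be linear, and let $p^*$ maximize $g_1g_2$ among the points of $K$ at which both are positive. Differentiating along the segment from $p^*$ to $p$ gives
\begin{equation}\label{eq:nash}
\frac{g_1(p)}{g_1(p^*)}+\frac{g_2(p)}{g_2(p^*)}\leq 2\qquad\text{for all }p\in K.
\end{equation}
The equilibrium below supports the Nash solution by a hyperplane, as in the theory of Lindahl equilibria~\cite{GP}. Adding up the players' proposals is a device from public goods mechanisms such as~\cite{W}. The incentive constant comes from our choice of the disagreement outcome.

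\begin{proof}[Proof of Theorem \ref{theo:convex}]
\emph{The mechanism.} Write $\nu=\nu(K)$ and place the origin at $o$. Then $-p/(\nu-1)\in K$ for every $p\in K$, and $0$ is an interior point of $K$. Player $i$ submits $(h_i,z_i)\in\R^d\times\R^d$. He thereby approves the set $L_i=\{p\in K:h_i\cdot p\geq 0\}$.
\begin{itemize}
\item If $L_1\cup L_2=K$, the outcome is the point of $L_1\cap L_2$ nearest to $z_1+z_2$.
\item Otherwise, let $p^*$ maximize $(h_1\cdot p)(h_2\cdot p)$ over $K\setminus(L_1\cup L_2)$, with ties broken by a rule that depends only on the unordered pair $\{h_1,h_2\}$. The outcome is $-p^*/(\nu-1)$.
\end{itemize}
The mechanism is anonymous, and its outcome always lies in $L_1\cap L_2$. Against $(h_j,z_j)$, the other player obtains any $p\in L_j$ by submitting $(0,p-z_j)$. So the outcomes available to him are exactly those in $L_j$.

\emph{Existence.} We may take the utilities to be linear. Suppose first that both are positive at some point of $K$. Let $a$ maximize their product among such points, and rescale each utility so that $u_i\cdot a=1$. By~\eqref{eq:nash}, $u_1+u_2\leq 2$ on $K$. Let $h_1=-h_2=u_1-u_2$ and $z_1=z_2=a/2$. The outcome is $a$. On $L_2$ we have $u_1\leq u_2$ and hence $u_1\leq 1$. Likewise $u_2\leq 1$ on $L_1$, so this is an equilibrium.

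If there is no such point, then, since $0$ is interior, either the utilities are negative multiples of each other or one of them is zero. In the first case $h_i=u_i$, $z_i=0$ is an equilibrium. In the second, take $h_1=h_2=0$ and let $z_1+z_2$ maximize the other utility.

\emph{The upper bound.} Let $q$ be the outcome of some profile, and let $p\in K$ improve both payoffs by at least $I^*>0$. If $p\in L_1\cup L_2$, then $R\geq I^*\geq 2I^*/\nu$. Otherwise $q=-p^*/(\nu-1)$. The numbers $\theta_j=(h_j\cdot p)/(h_j\cdot p^*)$ are then positive, and $\theta_1+\theta_2\leq 2$ by~\eqref{eq:nash}. For
\[
\lambda_j=\frac1{1+(\nu-1)\theta_j}
\]
we have $h_j\cdot\big((1-\lambda_j)q+\lambda_jp\big)=0$. This point is thus available to the opponent of $j$, whose regret is at least $\lambda_jI^*$. Therefore
\[
\frac R{I^*}\geq\lambda_1+\lambda_2\geq\frac4{2+(\nu-1)(\theta_1+\theta_2)}\geq\frac2\nu .
\]

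\emph{The lower bound.} Let $M$ be anonymous and determined, so that $v=v_1=v_2$ satisfies $v(-w)=-v(w)$. Take an affine $F$ with range $[0,1]$ on $K$. Replacing $F$ by $1-F$ if necessary, we have $v(F)\leq 1/2$. Lemma~\ref{lem:punish} with $U_1=U_2=F$ and $\beta\downarrow 1/2$ gives $\kappa^*\geq 1$.

Now assume that $\nu>4$, and fix $t\in(4,\nu)$ and $\lambda\in(\frac14,\frac12)$. For a nonzero linear function $z$, let
\[
\ell(z)=\frac{v(z)-\min_Kz}{\max_Kz-\min_Kz}.
\]
This is continuous and $\ell(-z)=1-\ell(z)$. Since $d\geq 2$, it takes the value $1/2$. The restriction of $v$ to linear functions is Lipschitz, so by Rademacher's theorem it is differentiable at some $z\neq 0$ with $\lambda<\ell(z)<1-\lambda$. Let $y$ be its gradient there. By~\eqref{eq:v}, $h(y)\leq\max_Kh$ for every linear $h$, so $y\in K$.

Since $t<\nu$, there is a $p^0\in K$ with $y\notin\frac1tp^0+(1-\frac1t)K$. Separation gives an affine $F$ with
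\[
\min_KF=0,\qquad 0\leq F(y)<F(p^0)/t.
\]
Let $p'$ minimize $z$ on $K$ if $z(p^0)\geq v(z)$, and maximize it otherwise. The segment from $p^0$ to $p'$ contains a point $p$ with $z(p)=v(z)$. The bounds on $\ell(z)$ show that $p$ puts weight at least $\lambda$ on $p^0$. Hence $F(p)\geq\lambda F(p^0)>0$ and $F(y)/F(p)<1/(\lambda t)$. For $\tau>0$ define
\[
U_1=\frac{z-v(z)+\tau F}{\tau F(p)},\qquad U_2=\frac{-z+v(z)+\tau F}{\tau F(p)}.
\]
Then $U_1+U_2\geq 0$ on $K$, and $U_1(p)=U_2(p)=1$. Differentiability and oddness give $v(\pm z+\tau F)=\pm v(z)+\tau F(y)+o(\tau)$. So both $v(U_i)$ tend to $F(y)/F(p)$ as $\tau\to 0$. For small $\tau$, Lemma~\ref{lem:punish} applies with $\beta=1/(\lambda t)<1$ and gives $\kappa^*\geq\lambda t/2$. Let $\lambda\to 1/2$ and $t\to\nu$.
\end{proof}

\section{More than two players}\label{sec:many}

We return to the unrestricted domain. With three players, strong incentives at pure profiles do not require a dictator. In the kingmaker mechanism of~\cite{HS}, players 1 and 2 each name an alternative and player 3 chooses between them. A pure equilibrium always exists. The chosen player can obtain any alternative, so $I\leq R$. This mechanism, however, guarantees nothing to anybody, since any two players can impose any alternative on the third. We show that, for finite mechanisms and mixed strategies, such a lack of veto power is unavoidable.

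In this section there are $N\geq 2$ players with finite action sets, and they use independent mixed strategies. The quantities $r_i$, $R$, $I$ and $v_i$ are defined by the earlier formulas in the mixed extension. In particular, $v_i$ satisfies~\eqref{eq:v}. Anonymity means that $f$ is invariant under permutations of the players.

\begin{theorem}\label{theo:many}
Let $5\leq k\leq n$ be an integer, let $0\leq\varepsilon<\frac12-\frac2k$, and put $\varepsilon'=\frac{k\varepsilon+1}{k-1}<\frac12$. Consider a finite $N$-player mechanism in which, for all utilities in $[0,1]$, every mixed profile with $R\leq 2(N-1)/\sqrt k$ is $\varepsilon$-efficient. Then each player $i$ is of one of two kinds.
\begin{enumerate}
\item \emph{Decisive.} For every set $B$ of $k-1$ alternatives, $v_i(\one_B)\geq 1-\varepsilon'$.
\item \emph{Powerless.} For every set $B$ of $k-1$ alternatives, the other players have mixed strategies under which the outcome lies in $B$ with probability at least $1-\varepsilon'$, whatever $i$ does. Such strategies are part of an exact mixed equilibrium when $u_i=1-\one_B$ and all the others have utility $\one_B$.
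\end{enumerate}
At least $N-1$ players are powerless, and all are if the mechanism is anonymous.
\end{theorem}

\begin{corollary}
Let $n\geq 10$ and $k=\lfloor n/2\rfloor$. Suppose that a finite $N$-player mechanism gives each player at least his utility from $UN([n])$, in every mixed equilibrium at every utility profile. Then for every $\varepsilon<\frac12-\frac2k$ there are utilities in $[0,1]$ and a mixed profile with $R\leq 2(N-1)/\sqrt k$ and $I>\varepsilon$.
\end{corollary}

\begin{proof}
We may assume that $\varepsilon\geq 0$. If the conclusion fails, some player is powerless. With utility $1-\one_B$ he gets less than $1/2$ in some equilibrium, whereas $UN([n])$ gives him $1-(k-1)/n>1/2$.
\end{proof}

The two-player proof does not apply directly, because the opponents of a player cannot correlate their punishments. We use an approximate form of the theorem of von Stengel and Koller~\cite{SK}. A related extension of approximately optimal team strategies to approximate equilibria appears in~\cite{AKPVM}.

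\begin{lemma}\label{lem:team}
Let $w\leq w'$ be vectors in $[0,1]^n$, let $m=N-1$, and let $0<t\leq 1$. Give player $i$ the utility $w'$ and everyone else the utility $1-w$. There is a mixed profile, with outcome $q$, at which the best reply of player $i$ is worth $v_i(w')$ and
\begin{equation}\label{eq:team}
w\cdot q-t\sum_{j\neq i}r_j\geq v_i(w)-m^2t^2 .
\end{equation}
At this profile, $tR\leq v_i(w')-v_i(w)+m^2t^2$.
\end{lemma}

\begin{proof}
Write $W=w\cdot f$, extended multilinearly. By compactness, some $\sigma_{-i}$ attains the infimum in $v_i(w')$. For a mixed strategy $\sigma_i$ and mixed strategies $\tau=(\tau_j)_{j\neq i}$, put $\sigma=(\sigma_i,\sigma_{-i})$ and
\[
\Phi(\sigma_i,\tau)=W(\sigma)+t\sum_{j\neq i}\big(W(\tau_j,\sigma_{-j})-W(\sigma)\big).
\]
This is the first-order Taylor approximation at $0$ of
\[
\varphi(t)=W\big(\sigma_i,((1-t)\sigma_j+t\tau_j)_{j\neq i}\big).
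\]
On $[0,1]$, the derivative $\varphi''$ is a sum of $m(m-1)$ terms. Each has the form $a_1-a_2-a_3+a_4$ with all $a_l\in[0,1]$. Hence $|\varphi(t)-\Phi(\sigma_i,\tau)|\leq m^2t^2$.

For each $\tau$, the definition of $v_i$ provides a $\sigma_i$ with $\varphi(t)\geq v_i(w)$. So $\max_{\sigma_i}\Phi(\sigma_i,\tau)\geq v_i(w)-m^2t^2$ for every $\tau$. The function $\Phi$ is affine in $\sigma_i$ and affine in $\tau$, and both range over compact convex sets. By the minimax theorem, a single $\sigma_i$ satisfies this inequality for all $\tau$. Now let each $\tau_j$ be a best reply of $j$ to $\sigma$. Then $W(\tau_j,\sigma_{-j})-W(\sigma)=-r_j$, which gives~\eqref{eq:team}.

Finally, $r_i=v_i(w')-w'\cdot q\leq v_i(w')-w\cdot q$. Combining this with~\eqref{eq:team} and $t\leq 1$ gives the bound on $tR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:many}]
Fix $i$, and let $(w,w')$ be a raise with $v_i(w')-v_i(w)\leq 1/k$. Apply Lemma~\ref{lem:team} with $t=1/(m\sqrt k)$. The resulting profile has $R\leq 2m/\sqrt k$, so it is $\varepsilon$-efficient. A raised alternative is worth $1$ to everybody. It improves the payoff of $i$ by at least $1-v_i(w')$, and the payoff of every other player by $w\cdot q\geq v_i(w)-1/k$. One of these two lower bounds is therefore at most $\varepsilon$. So Lemma~\ref{lem:rot} applies with $\alpha=\varepsilon+1/k$, for which $\alpha'=\varepsilon'$.

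If $v_i\geq 1-\varepsilon'$ on all staircases, then $i$ is decisive, because $\one_B$ lies above a staircase. This case occurs for at most one player. Indeed, two such players with the staircase utilities $w$ and $1-w$ would both get more than $1/2$ in a mixed equilibrium. In an anonymous mechanism all the $v_i$ coincide, so the case does not occur at all.

Otherwise $v_i\leq\varepsilon'$ on all staircases. Since $1-\one_B$ lies below a staircase, $v_i(1-\one_B)\leq\varepsilon'$. Apply Lemma~\ref{lem:team} with $w=w'=1-\one_B$. The resulting profiles have $R\leq m^2t$, and they hold player $i$ to at most $\varepsilon'$ whatever he does. Any limit point as $t\to 0$ is the required equilibrium, so $i$ is powerless.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Other solution concepts}

The upper bounds in Theorems~\ref{theo:cav} and~\ref{theo:convex} concern pure profiles. We make no claim about the mixed equilibria of those two mechanisms. The two-player lower bounds apply to mixed strategies in every finite mechanism with no existence assumption, because the mixed extension is determined.

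They also apply to correlated play. Consider a finite anonymous mechanism with an even number of players. Split the players into two equal groups, and regard each group as one player who chooses a distribution over its action profiles. This is an anonymous determined two-player mechanism. A member who disobeys his recommendations changes only the distribution of his own group, so he gains at most the group's regret. For $\gamma>1/n$ and $\varepsilon<\frac12-\frac1n$, Theorem~\ref{theo:fixed} thus gives utilities in $[0,1]$ and a correlated strategy that is not $\varepsilon$-efficient, although no player can gain more than $\gamma$ by disobeying it.

\subsection{Remaining gaps}

The threshold $n/2$ is exact. We have not shown that the guarantee in Theorem~\ref{theo:main} is the best possible for each $k<n$. Theorem~\ref{theo:convex} leaves a factor of two for general convex bodies, although its upper bound is tight for simplices and for centrally symmetric bodies. In Theorem~\ref{theo:many}, we do not know whether the tolerance $1/\sqrt k$ can be replaced by $1/k$ for a fixed $N\geq 3$. We also do not know whether a finite anonymous three-player mechanism, in which everybody is powerless, can make all mixed $\gamma$-equilibria $\varepsilon$-efficient with $\gamma$ depending only on $\varepsilon$.

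\begin{thebibliography}{99}

\bibitem{AM} D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: complete information. \emph{Econometrica} 60 (1992), 993--1008.

\bibitem{AS} D.~Abreu and A.~Sen. Virtual implementation in Nash equilibrium. \emph{Econometrica} 59 (1991), 997--1021.

\bibitem{AKPVM} I.~Anagnostides, F.~Kalogiannis, I.~Panageas, E.-V.~Vlatakis-Gkaragkounis and S.~McAleer. Algorithms and complexity for computing Nash equilibria in adversarial team games. \emph{ACM Conference on Economics and Computation}, 2023.

\bibitem{BS} Y.~Babichenko and L.~J.~Schulman. Pareto efficient Nash implementation via approval voting. arXiv:1502.05238, 2015.

\bibitem{BD} M.~Barlo and N.~A.~Dalkiran. Epsilon-Nash implementation. \emph{Economics Letters} 102 (2009), 36--38.

\bibitem{BrS} F.~Brock and A.~Yu.~Solynin. An approach to symmetrization via polarization. \emph{Transactions of the American Mathematical Society} 352 (2000), 1759--1796.

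\bibitem{DS} B.~Dutta and A.~Sen. A necessary and sufficient condition for two-person Nash implementation. \emph{Review of Economic Studies} 58 (1991), 121--128.

\bibitem{EN} F.~Echenique and M.~N\'u\~nez. Compromise by ``multimatum''. arXiv:2601.21275, 2026.

\bibitem{FKKN} E.~Friedgut, G.~Kalai, N.~Keller and N.~Nisan. A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. \emph{SIAM Journal on Computing} 40 (2011), 934--952.

\bibitem{G} B.~Gr\"unbaum. Measures of symmetry for convex sets. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, American Mathematical Society, 1963, 233--270.

\bibitem{GP} F.~Gul and W.~Pesendorfer. Lindahl equilibrium as a collective choice rule. Working paper, 2020.

\bibitem{HS} L.~Hurwicz and D.~Schmeidler. Construction of outcome functions guaranteeing existence and Pareto optimality of Nash equilibria. \emph{Econometrica} 46 (1978), 1447--1474.

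\bibitem{LNS} J.-F.~Laslier, M.~N\'u\~nez and M.~R.~Sanver. A solution to the two-person implementation problem. \emph{Journal of Economic Theory} 194 (2021), 105261.

\bibitem{Ma} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66 (1999), 23--38.

\bibitem{MR} J.~Moore and R.~Repullo. Nash implementation: a full characterization. \emph{Econometrica} 58 (1990), 1083--1099.

\bibitem{Na} J.~F.~Nash. The bargaining problem. \emph{Econometrica} 18 (1950), 155--162.

\bibitem{NL} M.~N\'u\~nez and J.-F.~Laslier. Bargaining through approval. \emph{Journal of Mathematical Economics} 60 (2015), 63--73.

\bibitem{SK} B.~von Stengel and D.~Koller. Team-maxmin equilibria. \emph{Games and Economic Behavior} 21 (1997), 309--321.

\bibitem{W} M.~Walker. A simple incentive compatible scheme for attaining Lindahl allocations. \emph{Econometrica} 49 (1981), 65--71.

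\end{thebibliography}

\end{document}
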